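# Solving the Fastest-Gossip Semidefinite Program by Gossip, and Universally Optimal Pairwise Averaging

Claude

*Autonomous unpublished manuscript*

***Abstract*—The fastest randomized gossip algorithm on a graph is the solution of a semidefinite program (SDP). We ask how long a network that does not know its topology needs in order to find that solution. Nodes are anonymous and place calls at Poisson times. We assume that they can read a common clock and know a polynomial upper bound on the network size.**

**For each horizon $T$ we define a restricted SDP, with value $\gamma_T$, from the degrees in the $T$-core of the graph. For any fixed $\delta>0$, we give a gossip protocol that runs for $T$ times a polylogarithm, sends polylogarithmically many real numbers per call, and with high probability outputs calling probabilities with spectral gap at least $(1-\delta)\gamma_T-\delta/T$. Conversely, if ports are numbered at random, no protocol running for time $T/32$ has expected gap above $\gamma_T+4ne^{-T/3}$, even if it knows the graph.**

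**Two consequences hold on every connected graph, up to polylogarithmic factors. The original SDP is solved to any fixed relative accuracy in the optimal averaging time plus the degeneracy of the graph. Also, a single algorithm averages as fast as every pairwise averaging strategy designed for that graph with randomly numbered ports, including adaptive and centrally controlled strategies. The polylogarithmic factors have large exponents.**

***Index Terms*—Distributed averaging, gossip, online learning, semidefinite programming, spectral gap, universal optimality.**

## I. Introduction

In a gossip algorithm, a node wakes up, calls one neighbor, and the two average their values. The choice of neighbor matters. On two cliques joined by one edge, uniform choices need time of order $n^2$, whereas the best choices need time of order $n$.

Boyd, Ghosh, Prabhakar and Shah [1] showed that the best calling probabilities solve an SDP. Since gossip is meant for networks in which nobody knows the topology, they proposed that the network solve this SDP itself, and gave a distributed subgradient method. They did not bound its running time. Yet tuning helps a given averaging task only if it takes less time than it saves.

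There are two obstacles. The first is exploration. If two cliques are joined by a perfect matching, the optimal algorithm averages in constant time, but a node must try many links before it finds its matching edge. The second is optimization. Evaluating one subgradient by gossip already involves averaging over the network and inspecting every edge, so we can afford very few such evaluations.

We determine the cost of the first obstacle on every graph, and show that the second costs only polylogarithmically many averaging times.

### A. Problem Formulation and Definitions

Let $G=(V,E)$ be a connected simple graph on $n\ge2$ nodes.

- **Time model.** As in [1], each node has an independent rate 1 Poisson clock, and may call one neighbor at each tick. A call is an instantaneous two-way exchange. All times are absolute times. In addition, we assume that nodes can read the time elapsed since a common start.

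- **Knowledge.** A node knows its degree and a number $N\ge n$ common to all nodes. It reaches its neighbors through numbered ports, and sees the port on which a call arrives. It has private randomness and no identifier. As in [1], nodes compute with exact real numbers. We use these only for ordinary numerical work, and never to encode other data.

- **Notation.** For $e=\{i,j\}$, oriented arbitrarily, let $b_e=e_i-e_j$. For a nonnegative matrix $P$ supported on $E$, put
$$L_P=\sum_{e=\{i,j\}}(P_{ij}+P_{ji})\,b_eb_e^T,$$
and let $\gamma(P)$ be the second smallest eigenvalue of $L_P$. If $f$ is a vector or matrix with rows $f_i$, write $\nabla_ef=f_i-f_j$ and $\mathcal E_P(f)=\operatorname{Tr}f^TL_Pf$. Norms are Euclidean (Frobenius) unless indicated, and $\Pi=I-\mathbf 1\mathbf 1^T/n$.

- **Algorithm $\mathcal A(P)$.** Call $P$ *feasible* if its row sums are at most 1. At a tick, node $i$ calls $j$ with probability $P_{ij}$, and the two average. The natural algorithm has $P^{\rm nat}_{ij}=1/\deg i$.

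- **Quantities of interest.** The $\epsilon$-averaging time of an algorithm is
$$T_{\rm ave}(\epsilon)=\sup_{x(0)}\inf\{t:\Pr(\|\Pi x(t)\|\ge\epsilon\|x(0)\|)\le\epsilon\}.$$

A call on $e$ lowers $\|\Pi x\|^2$ by $(\nabla_ex)^2/2$. Hence, under $\mathcal A(P)$,
$$E\|\Pi x(t)\|^2\le e^{-\gamma(P)t/2}\|\Pi x(0)\|^2.\tag{1}$$
The mean update matrix of [1] is $I-L_P/(2n)$, so the SDP of [1] is equivalent to
$$\gamma^*=\max\{\gamma(P):P\text{ feasible}\}.\tag{2}$$

Taking traces gives $\gamma^*\le4$. If $G$ has diameter $D$, a breadth-first tree with unit weights has gap at least $1/(nD)$, by Cauchy–Schwarz along the paths to its root. Hence $\gamma^*\ge1/(nD)$ and $\gamma(P^{\rm nat})\ge n^{-3}$.

The *$T$-core* of $G$ is its largest induced subgraph with minimum degree at least $T$. The *degeneracy* $\kappa$ is the largest $T$ for which the core is nonempty.

*Definition 1:* Let $T\ge1$ be an integer. Let $d_i$ be the degree of $i$ within the $T$-core, and set $d_i=T$ outside the core. For $e=\{i,j\}$ put $q_e=T/\min(d_i,d_j)$. Let $\mathcal P_T$ be the set of feasible $P$ with $P_{ij},P_{ji}\le q_e$ on every edge, and define
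$$\gamma_T=\max_{P\in\mathcal P_T}\gamma(P),\qquad T_*=\min\{T:T\gamma_T\ge1\}.\tag{3}$$

Roughly, $q_e$ is the chance of finding $e$ in time $T$. Degrees are measured in the core because a hub learns about its low-degree neighbors by being called.

The value $\gamma_T$ is nondecreasing in $T$, and equals $\gamma^*$ for $T>\kappa$. Since $P^{\rm nat}\in\mathcal P_T$, we have $T_*\le n^3$.

*Definition 2:* An *informed strategy* is a central controller that knows $G$, the identity of every node, and $x(0)$. The ports at each node are numbered independently and uniformly at random. The controller sees the whole past, and learns the two ports of an edge when the edge is first used. At a tick of $i$ it may choose a port of $i$, and then replace $x$ by $x-\alpha b_e\nabla_ex$ on the edge $e$ reached, for any $\alpha\in[0,1/2]$. Let $T_{\rm opt}(G)$ be the infimum of $T_{\rm ave}(1/2)$ over informed strategies.

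### B. Previous Results

Program (2) is the gossip counterpart of the fastest mixing Markov chain problem [2]. The distributed method of [1, Th. 6] converges asymptotically to a neighborhood of its optimum.

Centralized multiplicative-weights algorithms for related programs appear in [10]. Applied directly to (2), the standard analysis of that method [8] asks for at least order $1/\gamma^*$ iterations, each of them a network-wide computation. We know of no published distributed method for (2) whose running time on general graphs is nearly linear in $\kappa+1/\gamma^*$.

Other work improves the choice of neighbors without solving (2). Greedy gossip [3] selects the most different neighbor, and relies on overhearing the values of all neighbors. Effective-resistance weights [4] help on graphs with bottlenecks.

With known neighbor identifiers and unbounded messages, the whole topology can be collected quickly [5]. See [6] for recent work with short messages. Those protocols spread information, and are not restricted to pairwise averaging. The term *universal optimality*, for an algorithm that competes on each graph with algorithms designed for that graph, is used as in [7].

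Our outer loop is the matrix multiplicative-weights method of Arora and Kale [8]. Replacing its feedback matrix by a bounded Laplacian that the network can route is an idea from [8] and from the cut-matching game [9]. Other borrowed tools are credited where they are used.

### C. Our Results

Throughout, $C_0$ and $C$ are sufficiently large absolute constants. Given $T$ and $0<\delta<1$, set
$$\ell=\lceil C_0(\log(NT)+1/\delta)\rceil .$$

*Theorem 1:* There is a protocol TUNE$(T,\delta)$ with the following property, on every connected graph and for every port numbering. It runs for time $T\ell^{36}$, sends $O(\ell^4)$ real numbers per call, and leaves each node with its row of a feasible matrix $P$. With probability at least $1-(NT)^{-3}$,
$$\gamma(P)\ge(1-\delta)\gamma_T-\delta/T .$$

*Theorem 2:* Let $T\ge3$. Suppose an informed strategy runs for time $T/32$ and then assigns calling probabilities to the ports of every node. The resulting matrix satisfies
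$$E\,\gamma(P)\le\gamma_T+4ne^{-T/3}.$$

Thus, once $T$ is at least $T_*$ and $C\log n$, the curve $T\mapsto\gamma_T$ describes the best gap that a network can learn. It does so with arbitrarily small relative error in the gap, and a polylogarithmic factor in time.

Running TUNE$(T,\delta/2)$ for $T=1,2,4,\dots$ gives the following.

*Corollary 1:* Without knowing $\kappa$ or $\gamma^*$, the network can maintain a feasible $P$ such that, with probability at least $1-N^{-2}$, we have $\gamma(P)\ge(1-\delta)\gamma^*$ at all times after
$$(\kappa+1/\gamma^*)\,\big(C(\log N+1/\delta)\big)^{36}.$$

The term $\kappa$ cannot be removed in general (Section VII). Our last result accounts for tuning and averaging together.

*Theorem 3:* Every connected graph satisfies $T_*\le C(1+T_{\rm opt}(G))\log n$. There is also a single algorithm, which changes the data only by pairwise averages, such that on every connected graph and for every port numbering
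$$T_{\rm ave}(1/N)\le T_*\,(C\log N)^{36}.$$

Section II collects three estimates. Section III reduces the problem to a subgraph that can be inspected quickly. Section IV contains the main new step, a calling rule that is nearly optimal for one test configuration. Section V proves Theorem 1, and Section VI proves Theorems 2 and 3. Section VII gives applications.

## II. Three Basic Estimates

In the analysis of TUNE, *w.h.p.* means that the conditional probability of failure, given the past, is at most $(n\ell)^{O(1)}e^{-\ell}$. We use $\ell^{O(1)}$ such events. For large $C_0$, they all hold except with probability $e^{-\ell/2}\le(NT)^{-3}$.

The protocol follows a fixed timetable. A node skips any instruction that an earlier failure has made impossible.

The first estimate is a continuous-time form of the matrix martingale bounds of Tropp [11].

*Lemma 1:* Let $Y(t)$ be a symmetric matrix process of dimension at most $n$, with $Y(0)=0$, that moves only by jumps of finitely many types. Suppose type $a$ has bounded predictable rate $\lambda_a(t)$ and predictable size $X_a(t)$, where $0\preceq X_a(t)\preceq A$ for a fixed $A\succ0$. Let $\bar Y(t)=\int_0^t\sum_a\lambda_aX_a\,ds$ be the compensator. For fixed $0<\rho\le1$, w.h.p., for all $t$,
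$$(1-\rho)\bar Y(t)-\frac\ell\rho A\ \preceq\ Y(t)\ \preceq\ (1+\rho)\bar Y(t)+\frac\ell\rho A.$$

*Proof:* By conjugation we may take $A=I$. For $\theta=\pm\rho$, put $U=\theta Y-(e^\theta-1)\bar Y$. The Golden–Thompson inequality $\operatorname{Tr}e^{U+X}\le\operatorname{Tr}e^Ue^X$ and the bound $e^{\theta X_a}\preceq I+(e^\theta-1)X_a$ give
$$\operatorname{Tr}e^{U+\theta X_a}-\operatorname{Tr}e^U\le(e^\theta-1)\operatorname{Tr}e^UX_a .$$
Between jumps, $\operatorname{Tr}e^U$ has derivative $-(e^\theta-1)\sum_a\lambda_a\operatorname{Tr}e^UX_a$. So $\operatorname{Tr}e^U$ is a nonnegative supermartingale. It stays below $e^\ell$ except with probability $ne^{-\ell}$, and then $U\preceq\ell I$. Finally, use $e^\rho-1\le\rho+\rho^2$ and $1-e^{-\rho}\ge\rho-\rho^2$. □

In particular, w.h.p. every node can call $k$ chosen ports within time $2k+4\ell$.

The next lemma shows that a single edge between nodes of high degree is a small perturbation. It plays the role of the effective-resistance bound in spectral sparsification [12].

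*Lemma 2:* In any graph, every edge $e=\{i,j\}$ satisfies
$$b_eb_e^T\preceq8\Big(L_{P^{\rm nat}}+\frac{I}{\min(\deg i,\deg j)}\Big).$$

*Proof:* Average $f_i^2\le2(f_i-f_k)^2+2f_k^2$ over the neighbors $k$ of $i$. This gives $f_i^2\le2\mathcal E_{P^{\rm nat}}(f)+2\|f\|^2/\deg i$. Now use $(f_i-f_j)^2\le2f_i^2+2f_j^2$. □

*Lemma 3:* Let $f'=f-\alpha b_e\nabla_ef$ with $0\le\alpha\le1/2$. For every $u$,
$$\|f'-u\|^2+\alpha(1-2\alpha)\|\nabla_ef\|^2\le\|f-u\|^2+\alpha\|\nabla_eu\|^2 .$$

*Proof:* We have
$$\|f'-u\|^2=\|f-u\|^2-2\alpha\langle\nabla_ef,\nabla_ef-\nabla_eu\rangle+2\alpha^2\|\nabla_ef\|^2,$$
and $2\langle\nabla_ef,\nabla_eu\rangle\le\|\nabla_ef\|^2+\|\nabla_eu\|^2$. □

## III. Exploring the Network

Theorem 1 is trivial if $\gamma_T<1/(\ell T)$. Through Section V we therefore assume
$$\gamma_T\ge1/(\ell T).\tag{4}$$

Each node builds a *list* of incident edges in two steps. The first is the peeling procedure of Barenboim and Elkin [13]. Initially all nodes are active. An edge is *live* while both of its ends are active.

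1) **Peel.** Run $\ell$ phases, each of length $8T+4\ell$. An active node that has at most $4T$ live edges at the start of a phase lists them and becomes inactive. It calls along each of them to say so.

2) **Sample.** For time $\ell^5T$, each remaining active node calls along a uniformly random live edge at every tick, and lists that edge.

Let $G'$ be the graph on $V$ formed by the listed edges. Both ends of such an edge know its port. Let $\gamma'$ be the value of (2) on $G'$.

*Lemma 4:* W.h.p., every list has at most $m=2\ell^5T$ edges, and $\gamma'\ge(1-6/\ell)\gamma_T$.

*Proof:* The bound on the lists follows from Lemma 1, applied to the number of ticks.

Order the nodes, with the $T$-core last, so that each node outside the core has fewer than $T$ later neighbors. Let $B$ be the set of active nodes outside the core at the start of a phase. Charge every live edge meeting $B$ to its earlier end, which lies in $B$. This shows that the live degrees in $B$ sum to at most $2T|B|$. So at least half of $B$ becomes inactive in the phase.

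After peeling, every active node $i$ therefore lies in the core and has at most $d_i$ live edges. The expected number $\mu_e$ of sampling calls on a live edge is thus at least $\ell^5q_e$.

Take a maximizer $P^\circ$ in (3), and let $P=(1-1/\ell)P^\circ+P^{\rm nat}/\ell\in\mathcal P_T$. On edges that are not live, put $P'_{ij}=P_{ij}$. On a live edge $e$, let $P'_{ij}$ be $P_{ij}/\mu_e$ times the number of sampling calls on $e$. Then $P'$ is supported on $G'$ and has mean $P$.

One call raises an entry of $P'$ by at most $\ell^{-5}$. Both ends of a live edge have degree at least $T$. By Lemma 2, the call therefore raises $L_{P'}$ by at most $16\ell^{-5}(\ell L_P+I/T)$. Lemma 1 with $\rho=1/\ell$ gives, w.h.p.,
$$L_{P'}\succeq(1-2/\ell)L_P-\frac{I}{\ell^2T},\qquad\sum_jP'_{ij}\le1+2/\ell\quad\text{for all }i.$$
By (4), $\gamma(P')\ge(1-4/\ell)\gamma_T$. Dividing $P'$ by $1+2/\ell$ makes it feasible and proves the claim. □

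From here to the end of Section V, edges, neighbors and degrees refer to $G'$. Put $h=\ell^7T$. Then
$$\gamma'\ge\frac1{2\ell T}\ge\frac{2\ell}h,\qquad 1+4h\le e^\ell.\tag{5}$$
In a *scan*, every node calls along all its listed edges. W.h.p., a scan takes time at most $h$, and it exchanges one message across every edge.

## IV. Learning from One Test Configuration

In this section node $i$ holds a row vector $x_i$ of auxiliary numbers. The nodes let these values diffuse slowly, and try to place their calls on the edges with the largest differences.

Between scans, a node cannot see where those differences are. A large difference may appear and disappear before the next scan. We therefore use two mechanisms. A slow one, updated at scans, places almost all the calls. A fast one reacts to what occasional probes reveal. The fast mechanism is inefficient, but it limits how much the slow one can miss.

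### A. The Calling Rule

The procedure LEARN$(x,\tau)$ has a parameter $0<\tau\le T$. Set
$$J=\ell^{22},\qquad H=Jh,\qquad\alpha=\tau/H\le1/\ell.$$
The procedure consists of $J$ *frames* of length $h$, each followed by a scan. Time integrals below run over frames only.

For neighbors $i,j$ and $e=\{i,j\}$, define
$$Q_{ij}=\frac1{4\deg i}+\frac{\mathbb 1\{e\text{ is listed by }i\}}{4m},\qquad c_e=Q_{ij}+Q_{ji},\qquad\eta_e=\frac{\ell}{c_eh}.$$
The row sums of $Q$ are at most $1/2$. Since $c_e\ge1/(4m)$, we have $\eta_e\le1$.

Let $\theta_a=e^{-\ell^5}(1+1/\ell)^a$. For $0\le a<\ell^7$, *level $a$* is the interval $[\theta_a,\theta_{a+1})$.

The state $f$ starts at $x$. At the beginning of each frame, node $i$ resets to zero its weights $w_{ij}$, its counters $\nu_{ia}$, and the running integral of $f_i$. With $t$ measured from the start of the frame, put
$$Z_e(t)=\int_0^t\nabla_ef(s)\,ds .$$
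The ends of $e$ can compute $Z_e(t)$ and $\eta_e$ in any call. Node $i$ also holds a probability vector $(p_{ij})_j$, initially uniform and fixed during each frame.

1) **Calling.** At a tick, node $i$ calls $j$ with probability
$$r_{ij}=(1-1/\ell)\,p_{ij}+(Q_{ij}+w_{ij})/\ell .$$
The calls due to the term $Q_{ij}/\ell$ are *probes*. Every call on $e$ replaces $f$ by $f-\alpha b_e\nabla_ef$.

2) **Fast update.** Suppose a probe on $e$ finds $\|Z_e\|$ in level $a$. Each end $i$ of $e$ with $\nu_{ia}\le e^\ell$ adds $\eta_e$ to $\nu_{ia}$. It then adds $\eta_e/(\ell^9(1+\nu_{ia}))$ to $w_{ij}$, where $j$ is the other end.

3) **Slow update.** In the scan, node $i$ learns the gains $g_{ij}=\|Z_{\{i,j\}}(h)\|/h$. It adds $g_{ij}-\sum_kp_{ik}g_{ik}$ to a regret $R_{ij}$, which is zero before the first frame. It then takes $p_{ij}$ proportional to $(R_{ij})_+^{\ell-1}$, or uniform if these all vanish.

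For one level, the terms $\eta_e/(1+\nu_{ia})$ sum to at most $\log(2+e^\ell)\le2\ell$. Hence $\sum_jw_{ij}\le2/\ell\le1/2$, and the matrix $r$ is always feasible.

The output is the *call log* $F$, where $F_{ij}$ counts the calls from $i$ to $j$ during frames. By Lemma 1, w.h.p.,
$$\sum_jF_{ij}\le(1+2/\ell)H\quad\text{for all }i.\tag{6}$$
We associate with the log the matrix $K=(I+\alpha L_F)^{-1}$.

*Theorem 4:* Suppose $\sigma=\|\Pi x\|$ lies in $[e^{-\ell^4},e^\ell]$ and $\tau\gamma'\le\ell^{-2}$. Then, w.h.p.,
$$\operatorname{Tr}x^T(I-K)x\ge(1-18/\ell)\,\tau\gamma'\sigma^2 .$$

The procedure depends only on differences between rows. In the proof we may therefore assume $x=\Pi x$. Then $\|f\|\le\sigma$ and $\|\nabla_ef\|^2\le2\sigma^2$ at all times.

### B. A Bound for One Frame

For a given frame, let
$$z_i=\max_{e\ni i}\|Z_e(h)\|,\qquad\mathcal I=\int_0^h\mathcal E_{r(t)}(f(t))\,dt .$$
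The next lemma says that large integrated differences force the calling rule to dissipate energy.

*Lemma 5:* If $\sigma\in[e^{-\ell^4},e^\ell]$, then w.h.p. $\sum_iz_i^2\le\ell^{19}h(\mathcal I+\sigma^2)$.

*Proof:* Let $\bar w$ be the compensator of $w$. We bound $\int_0^h\mathcal E_{\bar w}(f)\,dt$ from both sides.

*Upper bound.* Lemma 2 gives $b_eb_e^T\preceq32(L_Q+c_eI)$. A probe therefore raises $L_w$ by at most
$$2\ell^{-9}\eta_eb_eb_e^T\preceq64\ell^{-9}(L_Q+\ell I/h)\preceq\frac{L_Q+I/h}{4\ell}.$$
By Lemma 1 with $\rho=1/2$, w.h.p. $L_{\bar w}\preceq2L_w+L_Q+I/h$ throughout the frame. This is an inequality between matrices. It therefore applies to $f(t)$, however $f(t)$ depends on the earlier probes. Since $Q+w\le\ell r$ entrywise,
$$\int_0^h\mathcal E_{\bar w}(f)\,dt\le2\ell\,\mathcal I+\sigma^2.\tag{7}$$

*Lower bound.* Fix a node $i$. Let $n_a$ count the edges at $i$ for which $\max_t\|Z_e(t)\|\ge\theta_a$. Probes on $e$ occur at rate $c_e/\ell$, and $\eta_ec_e/\ell=1/h$. So the compensator of $\nu_{ia}$ is at most $n_a$.

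Lemma 1 with $\rho=1$ gives, w.h.p., $\nu_{ia}\le2n_a+\ell$ for all nodes, levels and times. In particular, the cap $e^\ell$ is never reached. While $\|Z_{\{i,j\}}\|$ lies in level $a$, we consequently have
$$\frac{d\bar w_{ij}}{dt}=\frac1{h\ell^9(1+\nu_{ia}+\eta_e)}\ge\frac1{2\ell^{10}n_ah}.\tag{8}$$

Suppose $z_i\ge\theta_\ell$. Since $z_i\le2\sigma h<\theta_{\ell^7}$, it lies in some level $b\ge\ell$. We have $1\le n_b\le n_{b-\ell}<2^\ell$. Hence some $a\in\{b-\ell,\dots,b-1\}$ satisfies
$$n_{a+1}\ge n_a/2,\qquad\theta_a\ge z_i/4.\tag{9}$$

Consider any of the $n_{a+1}$ edges $e$ that reach $\theta_{a+1}$. Let $s'$ be the first time it does so, and let $s$ be the last earlier time at which $\|Z_e\|=\theta_a$. On $(s,s')$ the norm stays in level $a$, and $\int_s^{s'}\|\nabla_ef\|\,dt\ge\theta_a/\ell$.

The first $t_0=\theta_a/(4\ell\sigma)$ units of time contribute at most $\theta_a/(2\ell)$ to this integral. Also $\log(h/t_0)\le2\ell^5$. By Cauchy–Schwarz,
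$$\frac{\theta_a^2}{4\ell^2}\le\int_{s+t_0}^{s'}\frac{dt}{t-s}\int_s^{s'}(t-s)\|\nabla_ef\|^2dt\le2\ell^5\int_s^{s'}(t-s)\|\nabla_ef\|^2dt .$$

By (8), $\bar w_{ij}(t)\ge(t-s)/(2\ell^{10}n_ah)$ on this interval. Summing over the $n_{a+1}$ edges and using (9), we obtain
$$\sum_j\int_0^h\bar w_{ij}\|f_i-f_j\|^2dt\ge\frac{n_{a+1}}{n_a}\cdot\frac{\theta_a^2}{16\ell^{17}h}\ge\frac{z_i^2}{512\,\ell^{17}h}.$$

The nodes with $z_i<\theta_\ell$ contribute at most $n\theta_\ell^2\le\sigma^2$ to $\sum_iz_i^2$. Summing over the other nodes and applying (7) gives
$$\sum_iz_i^2\le\sigma^2+512\,\ell^{17}h(2\ell\,\mathcal I+\sigma^2).$$
This implies the lemma, since $\ell$ is large. □

### C. Proof of Theorem 4

A superscript $(k)$ refers to frame $k$. Let $\mathcal I_{\rm tot}=\sum_k\mathcal I^{(k)}$, and let $\bar f$ be the time average of $f$ over all frames.

*The regret bound.* The slow update is the polynomial-weights forecaster [14, Ch. 2]. We recall its analysis. For $\ell\ge2$, the function $\psi(u)=\|u\|_\ell^2$ satisfies the standard smoothness inequality
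$$\psi(u+v)\le\psi(u)+\langle\nabla\psi(u),v\rangle+(\ell-1)\|v\|_\ell^2 .$$

Take $u=(R_{i\cdot})_+$, and let $v$ be the next increment of $R_{i\cdot}$. The inner product vanishes by the choice of $p$. Moreover, $\psi((R_{i\cdot}+v)_+)\le\psi(u+v)$ and $\|v\|_\ell\le n^{1/\ell}z_i/h\le2z_i/h$. So after the last frame,
$$\max_jR_{ij}\le\frac2h\Big(\ell\sum_k(z_i^{(k)})^2\Big)^{1/2}.$$

We have $\|\bar f_i-\bar f_j\|\le J^{-1}\sum_kg_{ij}^{(k)}$. The regret bound and Jensen's inequality thus give
$$\max_{e\ni i}\|\nabla_e\bar f\|\le\Big(\frac1H\int\sum_jp_{ij}\|f_i-f_j\|^2dt\Big)^{1/2}+\frac2H\Big(\ell\sum_k(z_i^{(k)})^2\Big)^{1/2}.$$

The squares of the left sides sum to at least $\mathcal E_P(\bar f)$ for every feasible $P$ on $G'$, and hence to at least $\gamma'\|\bar f\|^2$. Minkowski's inequality and Lemma 5 yield
$$\sqrt{\gamma'}\,\|\bar f\|\le\Big(\frac{\mathcal I_{\rm tot}}{(1-1/\ell)H}\Big)^{1/2}+2\Big(\frac{\ell^{20}}J\Big)^{1/2}\Big(\frac{\mathcal I_{\rm tot}}H+\frac{\sigma^2}h\Big)^{1/2}.$$
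Since $J=\ell^{22}$ and $1/h\le\gamma'$,
$$\sqrt{\gamma'}\,\|\bar f\|\le(1+3/\ell)\sqrt{\mathcal I_{\rm tot}/H}+(2/\ell)\,\sigma\sqrt{\gamma'}.\tag{10}$$
The large factor in Lemma 5 has now been absorbed by the number of frames.

*Passing to the call log.* Put $\Lambda=\operatorname{Tr}x^T(I-K)x$ and $u=Kx$. Since $x-u=\alpha L_Fu$, we have
$$\Lambda=\|x-u\|^2+\alpha\mathcal E_F(u).$$
Let $\mathcal S$ be the sum of $\|\nabla_ef\|^2$ over all logged calls, each term evaluated just before its call. Summing Lemma 3 over the calls gives
$$\alpha(1-2\alpha)\mathcal S\le\Lambda,\qquad\|f(t)-u\|^2\le\Lambda\quad\text{for all }t.\tag{11}$$

If $\Lambda\ge\sigma^2/\ell^2$, the theorem holds because $\tau\gamma'\le\ell^{-2}$. Otherwise (11) gives $\|f(t)-x\|\le2\sigma/\ell$ for all $t$, so $\|\bar f\|\ge(1-2/\ell)\sigma$. By (10),
$$\mathcal I_{\rm tot}\ge(1-14/\ell)H\gamma'\sigma^2.$$

The sum $\mathcal S$ has compensator $\mathcal I_{\rm tot}$ and jumps at most $2\sigma^2$. Since $H\gamma'\ge J$, Lemma 1 gives, w.h.p.,
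$$\mathcal S\ge(1-1/\ell)\mathcal I_{\rm tot}-2\ell^2\sigma^2\ge(1-16/\ell)H\gamma'\sigma^2 .$$
Substituting in (11), with $\alpha H=\tau$ and $\alpha\le1/\ell$, proves the theorem. □

## V. Distributed Solution of the SDP

One call log is good for the configuration that produced it. We now choose polylogarithmically many configurations so that the combined log is good for all vectors.

### A. Solving Linear Systems by Gossip

The following is an instance of randomized dual coordinate ascent [15].

*Lemma 6:* Let $A\ge0$ be supported on $G'$, with row sums at most $h$. Suppose node $i$ knows row $i$ of $A$ and of $y$. In time $h\ell^6$, the network can w.h.p. compute $(I+L_A)^{-1}y$ with error at most $e^{-\ell^5}\|y\|$.

*Proof:* Put $a_e=A_{ij}+A_{ji}$. Each edge with $a_e>0$ carries a row vector $u_e$, initially zero and stored at both ends. The nodes hold the rows of $v=y-\sum_eb_eu_e$. Consider
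$$\varphi(u)=\frac12\|v\|^2+\sum_e\frac{\|u_e\|^2}{2a_e}.$$
Its partial gradients are $\partial_e=u_e/a_e-\nabla_ev$. So at its minimum, $v$ equals $v^*=(I+L_A)^{-1}y$. Since $\varphi$ is quadratic, and at least as convex as each of its two parts,
$$\frac12\|v-v^*\|^2\le\varphi-\min\varphi\le\frac12\sum_ea_e\|\partial_e\|^2 .$$

Let $i$ call $j$ with probability $(A_{ij}+\mathbb 1\{e\text{ is listed by }i\})/(2h)$. The two nodes then minimize $\varphi$ over $u_e$, which is a local operation. Edge $e$ is used at rate at least $(1+a_e)/(2h)$, and each use lowers $\varphi$ by $a_e\|\partial_e\|^2/(2+4a_e)$.

Hence $E(\varphi-\min\varphi)$ decays at rate at least $1/(4h)$, and $E\|v(t)-v^*\|^2\le e^{-t/(4h)}\|y\|^2$. Markov's inequality completes the proof. □

### B. Combining Call Logs

Fix $\tau$. Starting from $S_0=0$, perform the following for $k=1,\dots,\ell^5$.

1) Each node draws its row of a fresh $n\times\ell^4$ matrix $\Gamma$ of independent centered Gaussians with variance $\ell^{-4}$.

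2) With $M=\exp(-S_{k-1}/(2\ell))$, compute $x$ such that $\|x-M\Gamma\|\le e^{-\ell^4}$.

3) Run LEARN$(x,\tau)$, obtaining a log $F_k$ and its matrix $K_k$. Set $S_k=S_{k-1}+I-K_k$.

Only the logs are stored. The output $P^\tau$ consists of the empirical call frequencies: its $i$th row is the $i$th row of $\sum_kF_k$, normalized to sum to 1 if it is nonzero.

To carry out Step 2 for $k>1$, let $\bar K$ be the average of $K_1,\dots,K_{k-1}$, and put $\mu=(k-1)/(2\ell)\le\ell^4/2$. Then
$$M=\sum_{j\ge0}e^{-\mu}\frac{\mu^j}{j!}\bar K^j .$$
The matrix $\bar K$ is a contraction, and the terms with $j>\ell^5$ have total weight at most $e^{-\ell^5/2}$. The remaining terms need at most $\ell^{10}$ applications of Lemma 6, with $A=\alpha F_s$ for $s<k$. By (6), these matrices have row sums at most $2\tau\le h$.

W.h.p. $\|\Gamma\|\le e^\ell$. The total error is then at most $e^\ell(e^{-\ell^5/2}+2\ell^5e^{-\ell^5})\le e^{-\ell^4}$, as required.

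*Lemma 7:* If $\frac12\ell^{-2}\le\tau\gamma'\le\ell^{-2}$, then w.h.p. $\gamma(P^\tau)\ge(1-27/\ell)\gamma'$.

*Proof:* Consider iteration $k$. The eigenvalues of $M$ lie in $[e^{-\ell^4/2},1]$, so the error in Step 2 is negligible compared with every $\|M(e_i-e_j)\|$. A chi-square variable with $\ell^4$ degrees of freedom is within a factor $1\pm1/\ell$ of its mean, except with probability $2e^{-\ell^2/8}$. Thus, w.h.p., for all pairs $i\ne j$,
$$1-2/\ell\le\frac{\|x_i-x_j\|^2}{\|M(e_i-e_j)\|^2}\le1+2/\ell.\tag{12}$$

Put $\Psi_k=\operatorname{Tr}\Pi e^{-S_k/\ell}$, so that $\Psi_{k-1}=\|\Pi M\|^2$. Summing (12) over pairs shows that $\|\Pi x\|^2$ is within a factor $1\pm2/\ell$ of $\Psi_{k-1}$. In particular, Theorem 4 applies.

The matrix $K_k$ is symmetric, has nonnegative entries and has row sums 1, because it equals $\int_0^\infty e^{-s}e^{-s\alpha L_{F_k}}ds$. Therefore
$$\operatorname{Tr}y^T(I-K_k)y=\sum_{i<j}(K_k)_{ij}\|y_i-y_j\|^2\quad\text{for every }y.$$
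Although $K_k$ depends on $\Gamma$, these coefficients are nonnegative and (12) holds for all pairs. So Theorem 4 transfers from $x$ to $M$:
$$\operatorname{Tr}M(I-K_k)M\ge(1-22/\ell)\,\tau\gamma'\,\Psi_{k-1}.$$

Since $0\preceq I-K_k\preceq I$, we have $e^{-(I-K_k)/\ell}\preceq I-\ell^{-1}(1-1/\ell)(I-K_k)$. The Golden–Thompson inequality on $\mathbf 1^\perp$ gives
$$\Psi_k\le\big(1-(1-23/\ell)\tau\gamma'/\ell\big)\Psi_{k-1}.$$

Let $\lambda$ be the smallest eigenvalue of $S_{\ell^5}$ on $\mathbf 1^\perp$. Using $e^{-\lambda/\ell}\le\Psi_{\ell^5}$, $\Psi_0\le n$ and $\ell^5\tau\gamma'\ge\ell^3/2$, we find
$$\lambda\ge(1-23/\ell)\ell^5\tau\gamma'-\ell\log n\ge(1-25/\ell)\ell^5\tau\gamma' .$$

Finally, $I-K_k\preceq\alpha L_{F_k}$. By (6), it follows that $S_{\ell^5}\preceq(1+2/\ell)\ell^5\tau L_{P^\tau}$, which proves the lemma. □

### C. Proof of Theorem 1

TUNE first explores as in Section III. It then computes $P^\tau$ for every power of two $\tau\in[\ell^{-3},T]$. There are at most $\ell$ such values. By (5) and $\gamma'\le4$, one of them satisfies the hypothesis of Lemma 7. It remains for the nodes to agree on a good candidate.

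*Testing the candidates.* For each $\tau$, draw a fresh standard Gaussian vector $g$. Use Lemma 6 to compute
$$y^\tau=(I+hL_{P^\tau})^{-\ell^2}g$$
with error at most $e^{-\ell^4}$. Let $o_\tau$ be the largest entry of the computed vector minus its smallest entry. Put
$$\beta_\tau=(1+h\gamma(P^\tau))^{-\ell^2}\ge e^{-\ell^3}.$$

W.h.p., $\|g\|\le e^\ell$, and $g$ has a component of size at least $e^{-\ell}$ along a given unit eigenvector for $\gamma(P^\tau)$ in $\mathbf 1^\perp$. The range of the entries of any vector $y$ lies between $\|\Pi y\|/\sqrt n$ and $2\|\Pi y\|$. Hence $e^{-2\ell}\beta_\tau\le o_\tau\le e^{2\ell}\beta_\tau$.

The candidate $P$ with the smallest $o_\tau$ (ties going to the smallest $\tau$) thus satisfies
$$1+h\gamma(P)\ge e^{-4/\ell}\big(1+h(1-27/\ell)\gamma'\big).$$
Since $h\gamma'\ge1$, this gives $\gamma(P)\ge(1-35/\ell)\gamma'$. By Lemma 4,
$$\gamma(P)\ge(1-41/\ell)\gamma_T\ge(1-\delta)\gamma_T.$$

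*Reaching agreement.* The average $\bar P$ of the candidates has $\gamma(\bar P)\ge\gamma'/(2\ell)\ge1/h$. For time $8\ell h$, the nodes call according to $\bar P$. They pass on the largest and smallest entries that they have seen of each computed $y^\tau$.

We argue as in [1, Th. 11]. If $j$ has not heard from $i$, then averaging along the same calls from $x(0)=e_i$ would leave $x_j=0$, so that $\|\Pi x\|^2\ge n^{-2}$. By (1) and Markov's inequality, w.h.p. this happens for no pair. All nodes therefore learn every $o_\tau$ and choose the same candidate.

*Running time.* There are at most $\ell^6$ runs of LEARN. Each takes time $2h\ell^{22}$, and preparing its input takes time at most $h\ell^{16}$. Exploration and selection cost less. The total is $O(h\ell^{28})=O(T\ell^{35})$, which is at most $T\ell^{36}$. Each call carries $O(\ell^4)$ numbers. □

## VI. Lower Bounds and Universal Optimality

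### A. The Rate at Which Edges Can Be Found

Fix $T$ and an informed strategy. Reveal to it, at no cost, the ports of all edges that are not inside the $T$-core. A core edge is revealed when it is first used. Let $\chi$ be the first time at which some core node $i$ has more than $d_i/2$ revealed core edges.

*Lemma 8:* If $t\le T/32$, then $\Pr(\chi\le t)\le ne^{-T/3}$. Moreover, each core edge $e$ is revealed by time $\min(t,\chi)$ with probability at most $q_e/8$.

*Proof:* Given the past, the unrevealed ports of a node are matched uniformly to its unrevealed edges. Until time $\chi$, a tick of $i$ therefore reveals any given core edge at $i$ with probability at most $2/d_i$. So $e=\{i,j\}$ is revealed at rate at most $2/d_i+2/d_j\le4q_e/T$. This proves the second claim.

Until time $\chi$, the number of revealed core edges at $i$ grows at rate at most $1+2d_i/T\le3d_i/T$. By the exponential moment bound for counting processes, it exceeds $d_i/2$ by time $\min(t,\chi)$ with probability at most
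$$\exp\big(3(e-1)d_i/32-d_i/2\big)\le e^{-T/3}.$$
A union bound over the nodes proves the first claim. □

*Proof of Theorem 2:* Let $t=T/32$ and $\bar P=E[P\,\mathbb 1\{\chi>t\}]$. On the event $\chi>t$, an unrevealed edge at $i$ receives from $i$ a conditional expected weight of at most $2/d_i$. By Lemma 8, on every core edge,
$$\bar P_{ij}\le q_e/8+2q_e/T\le q_e.$$
All other edges have $q_e=1$. Hence $\bar P\in\mathcal P_T$. The function $\gamma$ is concave and at most 4, so
$$E\gamma(P)\le\gamma(\bar P)+4\Pr(\chi\le t)\le\gamma_T+4ne^{-T/3}.\qquad\square$$

### B. Proof of Theorem 3

*Lower bound.* Put $t=T_*/(C\log n)$. There is nothing to prove if $t<1$. Otherwise let $T=T_*-1$. For large $C$,
$$T\ge T_*/2\ge32t,\qquad ne^{-T/3}\le1/8,\qquad\gamma_T<1/T .$$

We first find one vector that is slow for all of $\mathcal P_T$. By the minimax theorem, there is $X\succeq0$ with $\operatorname{Tr}X=1$ and $X\mathbf 1=0$ such that $\operatorname{Tr}L_PX\le\gamma_T$ for all $P\in\mathcal P_T$.

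We round $X$ with a centered Gaussian vector $g$ of covariance $X$, as in [16]. Since $E\|g\|^4\le3$, the Paley–Zygmund inequality gives $\Pr(\|g\|^2\ge1/2)\ge1/12$. For an absolute constant $C_1$, with probability greater than $11/12$ we have $(\nabla_eg)^2\le C_1(\log n)\,b_e^TXb_e$ on all edges. Normalizing an outcome with both properties gives a unit vector $u\perp\mathbf 1$ such that
$$\mathcal E_P(u)\le2C_1(\log n)/T\quad\text{for all }P\in\mathcal P_T.\tag{13}$$

Run any informed strategy from $x(0)=u$. Let $(1+t)P_{ij}$ be the expected number of calls from $i$ to $j$ up to time $\min(t,\chi)$. The row sums of $P$ are at most 1. After an edge is revealed, node $i$ has at most $t$ further ticks before time $t$, in expectation. Lemma 8 therefore gives $P_{ij}\le q_e$, so $P\in\mathcal P_T$.

By Lemma 3, $\|x(t)-u\|^2$ is at most half the sum of $(\nabla_eu)^2$ over the calls made. Thus (13) gives
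$$E\big[\|x(t)-u\|^2\,\mathbb 1\{\chi>t\}\big]\le(1+t)C_1(\log n)/T\le4C_1/C .$$

For large $C$, Markov's inequality and Lemma 8 show that $\|x(t)-u\|\le1/2$ with probability at least $3/4$. On this event, $\|\Pi x(s)\|\ge1/2$ for every $s\le t$. Hence $T_{\rm opt}(G)\ge t$.

*Upper bound.* For $T=1,2,4,\dots$, run TUNE$(T,1/4)$, and then apply $\mathcal A(P)$ to the data for time $T\ell^{36}$. Tuning does not touch the data, and averaging never increases $\|\Pi x\|$.

At the first $T\ge T_*$, Theorem 1 gives $\gamma(P)\ge1/(2T)$, except with probability $N^{-3}$. By (1) and Markov's inequality, the relative error after this stage is below $1/N$ with probability at least $1-1/N$. Since $T<2T_*\le2n^3$, we have $\ell=O(\log N)$. The time spent so far is thus at most $T_*(C\log N)^{36}$. □

## VII. Applications

Here $\delta$ is fixed, $N=n^{O(1)}$, and $\tilde O$ hides polylogarithmic factors.

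### A. Networks with Bottlenecks

Since $\kappa<n$ and $1/\gamma^*\le nD$, Corollary 1 solves (2) in time $\tilde O(nD)$ on every connected graph. For two equal cliques joined by one edge, tuning and averaging together take time $\tilde O(n)$. The natural algorithm needs time of order $n^2$.

Now join two cliques of size $k=n/2$ by a perfect matching. For $T\le k$, the core is the whole graph and $q_e=T/k$. The vector equal to $\pm1$ on the two cliques shows that $\gamma_T\le4T/k$. Weight $T/(2k)$ on matching edges and $1/(2k-2)$ on clique edges shows that $\gamma_T\ge T/k$.

Three different time scales result:

- With the optimal matrix given in advance, averaging to constant accuracy takes constant time.
- From a cold start with random ports, the best possible pairwise averaging time is $\sqrt n$, up to polylogarithmic factors, by Theorem 3.
- Finding a matrix within a constant factor of the optimum takes time $\Omega(n)=\Omega(\kappa)$, by Theorem 2.

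### B. Wireless Networks

Consider the geometric random graph with radius $r$ in dimension $d$, in the connected regime of [1, Sec. VI-A]. With high probability, its degrees are $O(nr^d)$ and $\gamma^*=\Theta(r^2)$. Corollary 1 finds a $(1-\delta)$-optimal matrix in time $\tilde O(r^{-2}+nr^d)$. When the degrees are polylogarithmic, this is the time of polylogarithmically many averaging runs.

### C. The Preferential Connectivity Model

If each arriving node attaches a fixed number $k\ge2$ of edges, then $\kappa\le k$. With high probability, the graph has conductance bounded away from zero [17]. Letting each node call along its own $k$ edges then gives $\gamma^*=\Omega(1)$, by Cheeger's inequality. So the network finds a $(1-\delta)$-optimal gossip algorithm in polylogarithmic time, although it has hubs of polynomial degree.

## VIII. Conclusion

A network can solve the fastest-gossip SDP by gossip. Up to polylogarithmic factors, it needs only the optimal averaging time plus the time required to find the relevant edges, and the restricted programs (3) measure the latter on every graph. The solution is simply the frequency with which each node called each neighbor while learning. The same programs determine, within polylogarithmic factors, the best pairwise averaging time from a cold start.

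The exponent 36 has not been optimized, and the protocol is not practical as stated. We assumed a common clock, exact arithmetic and a fixed topology. The lower bounds concern randomly numbered ports, and Theorem 3 does not restrict algorithms that compute the mean by other methods, such as aggregation along a tree. Removing the common clock and following a changing topology are natural next problems.
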